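# The Price of Robustness in Sequence Networked Submodular Maximization: A Staircase Law for Acyclic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In networked submodular maximization, a sequence of $k$ vertices is valued by a monotone submodular function of the edges it induces. We ask how much utility a sequence must give up to survive the worst removal of $\tau$ vertices. The benchmark is a clairvoyant who chooses after seeing the worst $t$ removals.

For acyclic networks with $t/\tau\to\infty$, the worst-case loss is a staircase in $\log\tau/\log k$. If $m\ge1$ is a fixed integer and $k^{1-1/m}\ll\tau\ll k^{1-1/(m+1)}$, the loss factor tends to $1+1/(1-e^{-1/m})$. For additive utilities it tends to $m+1$. The same limits hold for all directed networks when $t/k\to\infty$. A randomized reduction attains these factors using any non-robust algorithm as a black box. Its only further loss is that algorithm's own ratio.

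For acyclic networks and any $t\ge\tau$, put $\kappa=(t+1)/(t+1-\tau)$. If $k$ is at least a large constant times $\kappa\tau$, the loss is $\Theta(\kappa+\log k/\log(k/\tau))$.

## 1 Introduction

Submodular functions describe utilities with diminishing returns. They do not describe items that reinforce one another, such as a film and its sequel. Tschiatschek, Singla and Krause (2017) therefore placed the items in a directed network and applied a submodular function to the edges that a sequence respects.

Shi et al. (2023) added an adversary who deletes $\tau$ selected items, and called the result the RoseNets problem. Their algorithm combines two greedy trials. They asked what more trials can achieve, and how robustness trades off against utility. We study both questions.

An example shows that there is a trade-off even when spare items are plentiful. Take many disjoint blocks, each with one hub and $k$ leaves. In each block, spread weight $1$ evenly over the hub–leaf edges, and weight $1$ evenly over all pairs of leaves. Spending the whole budget in one block earns about $2$, and deleting the hub leaves $1$. Spreading the budget over $b\gg\tau$ blocks protects the hub–leaf value, but the leaf–leaf value falls to $1/b$. Either way about half is lost. Someone who saw the deletions first would move to an intact block and lose nothing.

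We call the worst loss against such a clairvoyant the *price of robustness*. For submodular set functions it tends to $1$ when $\tau\ll\min\{k,t\}$. Networks behave differently. Our contributions are the following.

1. **The exact price.** For acyclic networks with $t\gg\tau$, and for all networks with $t\gg k$, the limiting price is:

| Removals | Additive utility | Submodular utility |
|---|---|---|
| $1\ll\tau\ll k^{1/2}$ | $2$ | $\approx2.58$ |
| $k^{1/2}\ll\tau\ll k^{2/3}$ | $3$ | $\approx3.54$ |
| $k^{2/3}\ll\tau\ll k^{3/4}$ | $4$ | $\approx4.53$ |
| $k^{1-1/m}\ll\tau\ll k^{1-1/(m+1)}$ | $m+1$ | $1+1/(1-e^{-1/m})$ |

2. **A multi-trial algorithm.** In these ranges, $t+1$ trials of any non-robust algorithm can be combined into one robust sequence. In expectation, the additional loss tends to at most the table entry. It does not depend on the degrees.

3. **Small slack and linearly many removals.** Fix $\varepsilon>0$. For acyclic networks with $t\ge(1+\varepsilon)\tau$ and $k/\tau$ at least a large constant times $1/\varepsilon$, the price is $\Theta_\varepsilon(\log k/\log(k/\tau))$. It reaches $\Theta(\log k)$ when $\tau$ is a small constant fraction of $k$.

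These guarantees are bicriteria: the sequence faces $\tau$ removals and the benchmark faces $t$. Some slack is necessary for this benchmark, since at $t=\tau$ the price is at least $\tau+1$.

## 2 Related Works

For submodular set functions, Orlin, Schulz and Udwani (2018) obtained the ratio $0.387$ for $\tau=o(\sqrt k)$. They also gave a black-box reduction for general constraints that loses a factor $\tau+1$ and takes time $|V|^{O(\tau)}$. Bogunovic et al. (2017) extended the ratio $0.387$ to nearly linear $\tau$, using buckets of geometrically increasing size. Our use of many small samples and few large ones follows that idea. Chen et al. (2017) reduce robust optimization to repeated best responses. Their reduction outputs a distribution over solutions, whereas our adversary sees the realized sequence. The term "price of robustness" is borrowed from Bertsimas and Sim (2004).

For networks without removals, Sequence-Greedy (Mitrovic et al. 2018) has ratio $(1-e^{-(1-1/k)})/(2\Delta+1)$. Here $\Delta$ is the smaller of the maximum in-degree and maximum out-degree.

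The closest work is Shi et al. (2023), who state a degree-dependent ratio for every $\tau$. We do not use that statement, and it fails as written. Take $\tau=2$, $k=6$, and three disjoint components: an edge of weight $3$, an out-star with three edges of weight $2$, and an edge of weight $1$. Their algorithm selects the first two components, which two deletions destroy. Three disjoint edges would retain value $1$.

Our techniques have several sources. Layered unbalanced bipartite graphs come from Pyber, Rödl and Szemerédi (1995). They underlie the logarithmic loss in finding almost regular subgraphs; see Chakraborti et al. (2024). The product coverage function in our lower bound is in the style of Feige (1998). The recursion in Lemma 3 is that of continuous greedy (Calinescu et al. 2011).

## 3 System Model and Problem Definition

Let $G=(V,E)$ be a directed graph, possibly with self-loops. It is *acyclic* if its only directed cycles are loops. Let $h:2^E\to\mathbb R_{\ge0}$ be monotone and submodular with $h(\emptyset)=0$, given by a value oracle. It is *additive* if $h(A)=\sum_{e\in A}h(e)$.

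A sequence $\sigma$ of distinct vertices induces the edges $E(\sigma)=\{(\sigma_a,\sigma_b)\in E:a\le b\}$. Write
$$f(\sigma)=h(E(\sigma)),\qquad g_\tau(\sigma)=\min_{|Z|\le\tau}f(\sigma-Z).$$
In an acyclic network, a topological order induces every edge among the chosen vertices. There we identify a vertex set with such an order. Let $\mathrm{opt}(W,k)$ be the largest value of a sequence of at most $k$ vertices of $W$.

**Definition 1.** The *robust value* and the *clairvoyant value* are
$$R_\tau=\max_{|\sigma|\le k}g_\tau(\sigma),\qquad C_t=\min_{|Z|\le t}\mathrm{opt}(V\setminus Z,k).$$
The *price of robustness* $\Gamma(k,\tau,t)$ is the supremum of $C_t/R_\tau$ over acyclic instances with $C_t>0$. Restricting to additive $h$ defines $\Gamma^{\rm add}(k,\tau,t)$.

RoseNets asks for a sequence attaining $R_\tau$. Since $C_t\ge R_t$, a guarantee against $C_t$ also holds against $R_t$.

Let $\partial v$ be the set of edges with an end at $v$. For a vector $x$ on the edges, write $x(A)=\sum_{e\in A}x(e)$, and call $x(\partial v)$ the *load* of $v$. We use the polymatroid
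$$P=\{x\ge0:\ x(A)\le h(A)\text{ for all }A\subseteq E\}.$$
A set $A$ is *tight* for $x$ if $x(A)=h(A)$. Three standard facts are needed (Edmonds 1970).

- **(F1)** List the edges of $A$ in any order and give each its marginal value. This *marginal vector* lies in $P$ and has total $h(A)$.
- **(F2)** For $x\in P$, the function $h-x$ is nonnegative and submodular, hence subadditive. In particular, unions of tight sets are tight.
- **(F3)** For $x,y\in P$, there is $r$ with $0\le r\le y$, $x+r\in P$ and $r(E)\ge y(E)-x(E)$.

For (F3), take $r$ maximal. The edges with $r(e)<y(e)$ lie in a set $A$ that is tight for $x+r$. Then $y(E)\le h(A)+r(E\setminus A)=x(A)+r(E)$.

If $x\in P$ is supported on $E(\sigma)$, then
$$g_\tau(\sigma)\ \ge\ x(E)-\max_{|Z|\le\tau}\sum_{v\in Z}x(\partial v).\tag{1}$$
So it suffices to find a vector with large total and small loads.

## 4 Robust Algorithm and Theoretical Results

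Let $\mathcal A(W,k)$ be a non-robust algorithm with ratio $\alpha\in(0,1]$. It returns a sequence of at most $k$ vertices of $W$ with value at least $\alpha\,\mathrm{opt}(W,k)$.

Many trials of $\mathcal A$ cannot all be kept within the budget. Keeping a random $p$-fraction of a trial's vertices retains only a $p^2$-fraction of its non-loop edges. However, keeping its hubs and a $p$-fraction of its other vertices retains a $p$-fraction of the edges at those hubs. Hubs with different loads need different rates $p$. The number of rates needed determines the step of the staircase.

### 4.1 Multi-Trial Algorithm

Fix an integer $m\ge1$ and $\varepsilon\in(0,1)$. Let $\beta=1-e^{-1/m}$, or $\beta=1/m$ if $h$ is known to be additive. Put $\rho=\beta/(1+\beta)$. Since $1/(m+1)\le\beta\le1/m$,
$$(1-\rho)\beta=\rho,\qquad \frac1{3m}\le\rho\le\frac1{m+1}.$$
The other parameters are
$$\xi=\frac\varepsilon8,\quad \delta=\xi^4,\quad \gamma=1-3\xi,\quad B=\Big(\frac{m\tau}\delta\Big)^{1/m},\quad p_j=\delta B^{j-1-m},\quad M=\Big\lceil\sum_{j=1}^m\frac1{mp_j}\Big\rceil .$$

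**Algorithm 1.**

1. **Trials.** For $i=1,\dots,t+1$:
   - Let $K_i$ consist of the $t$ vertices with the largest cumulative load $\sum_{i'<i}y_{i'}(\partial v)$. If $|V|\le t$, let $K_i=V$.
   - Compute $\sigma^i=\mathcal A(V\setminus K_i,k)$. If $f(\sigma^i)=0$, return the empty sequence.
   - Let $y_i$ be a marginal vector of $E(\sigma^i)$, divided by $f(\sigma^i)$.

2. **Levels.** For each $i$, start with $F=E(\sigma^i)$.
   - For $j=1,\dots,m$, find all vertices with $y_i(F\cap\partial v)>B^{-j}$. Move their edges from $F$ to a set $W_{ij}$.
   - Let $W_{i,m+1}$ be what remains. Write $w_{ij}=y_i(W_{ij})$ and $\ell_{ij}(v)=y_i(W_{ij}\cap\partial v)$.
   - If $B^{j-1-m}w_{ij}\ge\rho$ for some $j\le m+1$, return $\sigma^i$.

3. **Sampling.** Perform $M$ independent rounds. In round $a$:
   - Choose $i$ uniformly. Independently choose level $j\le m$ with probability $\gamma/(mMp_j)$. With the remaining probability, set $U_a=\emptyset$ and end the round.
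   - Put each vertex $v$ of $\sigma^i$ into $U_a$ independently, with probability $\pi_{ij}(v)=\min\{1,\ p_j+B^j\ell_{ij}(v)\}$.

4. **Ordering.** Let $N=\sum_a|U_a|$. If $N>k$, return the empty sequence. Otherwise return $\bigcup_aU_a$, ordered according to the applicable case of Theorem 1:
   - (a) topologically;
   - (b) by the round of first appearance, and within a round as in that round's trial;
   - (c) in a fixed order or its reverse, chosen by a fair coin.

The algorithm calls $\mathcal A$ at most $t+1$ times, always with the original utility. Since $M\le1+m\tau/\delta^2$, the remaining work is polynomial in $|V|,t,\tau,m$ and $1/\varepsilon$.

### 4.2 Theoretical Results

Let $\Gamma_m=1+1/(1-e^{-1/m})$, and note that $\Gamma_m\le m+2$.

**Theorem 1.** *Let $D=2(8/\varepsilon)^{16}$. Suppose $\tau\ge1$, $t\ge D\tau$ and $k\ge D\tau^{1+1/m}$. If (a) $G$ is acyclic, or (b) $t\ge Dk$, then Algorithm 1 returns a sequence $\sigma$ of length at most $k$ with*
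$$\mathbb E\,g_\tau(\sigma)\ \ge\ (1-\varepsilon)\,\frac{\alpha\,C_t}{\Gamma_m}.$$
*In the remaining case (c), half of this bound holds. For additive $h$, $\Gamma_m$ can be replaced by $m+1$.*

**Theorem 2.** *Fix an integer $m\ge1$. Let $k\to\infty$ with $\tau/k^{1-1/m}\to\infty$, $\tau/k^{1-1/(m+1)}\to0$ and $t/\tau\to\infty$. Then*
$$\Gamma(k,\tau,t)\to\Gamma_m,\qquad \Gamma^{\rm add}(k,\tau,t)\to m+1.$$
*If also $t/k\to\infty$, the same limits hold with the supremum taken over all directed networks.*

**Theorem 3.** *There is an absolute constant $D'$ with the following property. Let $t\ge\tau\ge1$, $\kappa=(t+1)/(t+1-\tau)$ and $k\ge D'\kappa\tau$. Put $L=\log k/\log(k/\tau)$. Then both $\Gamma(k,\tau,t)$ and $\Gamma^{\rm add}(k,\tau,t)$ are $\Theta(\kappa+L)$.*

*Moreover, on acyclic networks a randomized algorithm using $\mathcal A$ finds a sequence $\sigma$ of length at most $k$ with*
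$$C_t\le O(\kappa+L/\alpha)\cdot\mathbb E\,g_\tau(\sigma).$$
*Its number of operations and oracle calls is polynomial in $|V|$, $k$ and $\log(h(E)/h_{\min})$, where $h_{\min}$ is the least positive value of an edge.*

The lower bounds are unconditional: on the bad instances no better sequence exists. So under the hypotheses of Theorem 2, Algorithm 1 with an exact solver is asymptotically optimal against $C_t$. With Sequence-Greedy, Theorem 1 gives a polynomial-time guarantee of $\Omega_c(C_t/\Delta)$ on every directed network. This needs $\tau\le k^{1-c}$ for a fixed $c>0$, large $k$, and $t$ a large constant times $\tau$.

The first step has $1/\Gamma_1\approx0.387$ and ends at $\tau\approx\sqrt k$. These are the ratio and range of the algorithm of Orlin et al. For networks and the clairvoyant benchmark, both are true limits.

We now prepare the proof of Theorem 1. Let $T$ be the smallest trial value, so $T\ge\alpha C_t$. If $T=0$ there is nothing to prove. Otherwise scale $h$ so that $T=1$. By (F1), $y_i\in P$ and $y_i(E)=1$.

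Since $B\le2\tau^{1/m}/\delta$ and $D=2\delta^{-4}$, the hypotheses give
$$t\ge\tau/\delta^2,\qquad k\ge B\tau/\delta^3.\tag{2}$$

Consider the last trial that puts load on a vertex $v$. As $v$ was not banned, at least $t+1$ vertices then had cumulative load at least that of $v$. These loads summed to at most $2t$, and the trial added at most $1$ to $v$. Writing $\operatorname{avg}_i$ for the average over trials, we get
$$\operatorname{avg}_i\,y_i(\partial v)\le\frac3{t+1}.\tag{3}$$

Step 2 ensures that
$$\ell_{ij}(v)\le B^{1-j}\quad\text{for all }v\text{ and }j\le m+1,\tag{4}$$
$$\text{for }j\le m,\text{ each edge of }W_{ij}\text{ has an end }v\text{ with }\ell_{ij}(v)>B^{-j}.\tag{5}$$

Let $W_i=\bigcup_{j\le m}W_{ij}$, and let $y_i^+$ be the restriction of $y_i$ to $W_i$. If Step 3 is reached, every test in Step 2 failed. Then for all $i$ and all $j\le m$,
$$y_i^+(E)\ge1-\rho,\qquad p_jw_{ij}\le\frac\delta m,\qquad B^jw_{ij}\le\frac{B\tau}\delta\le\delta^2k.\tag{6}$$

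Suppose round $a$ chooses $(i,j)$. By (5), each $e\in W_{ij}$ has an end that is sampled with probability $1$. Fix such an end and let $o(e)$ be the other end. For a loop, $o(e)$ is the same vertex. For $r\ge0$ supported on $W_i$, define its *thinning* by
$$\hat r(e)=\frac{p_j\,r(e)}{\pi_{ij}(o(e))}\quad\text{if }e\in W_{ij}\text{ and }o(e)\in U_a,$$
and $\hat r(e)=0$ otherwise. If no level is chosen, $\hat r=0$.

Then $\hat r\le r$, and $\hat r$ is supported on edges with both ends in $U_a$. For any such vectors $r_1,\dots,r_{t+1}$ fixed before the round, the thinning of the chosen one has mean
$$\mathbb E\,\hat r_i=\frac\gamma{mM}\operatorname{avg}_i r_i.\tag{7}$$

Let $z^a$ be the thinning of $y_i^+$ in round $a$, and let $z=\sum_az^a$. The following three lemmas assume that Step 3 is reached. They are proved in the appendices.

**Lemma 1.** *$\mathbb EN\le k$ and $\Pr[N>k]\le\xi^2/2$.*

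**Lemma 2.** *$\mathbb E\,z(E)^2\le2/m^2$ and $\mathbb E\sum_vz(\partial v)^2\le10\delta^2/(m^2\tau)$.*

**Lemma 3.** *There is a random vector $x\in P$, determined by Step 3, with $x\le z$ and $\mathbb E\,x(E)\ge(1-4\xi)\rho$. In cases (a) and (b), the order in Step 4 induces every edge in its support.*

### 4.3 Proof of Theorem 1

We prove the stronger inequality
$$\mathbb E\,g_\tau(\sigma)\ge(1-\varepsilon)\rho\,T,\tag{8}$$
with an extra factor $1/2$ in case (c). As above, take $T=1$.

**Case 1.** Step 2 returns $\sigma^i$ because of level $j$. Restrict $y_i$ to $W_{ij}$ and multiply it by $B^{j-1-m}\le1$. The result lies in $P$ and has total at least $\rho$. By (4), its loads are at most $B^{-m}=\delta/(m\tau)$. So (1) gives
$$g_\tau(\sigma^i)\ge\rho-\delta/m\ge(1-3\delta)\rho.$$

**Case 2.** Step 3 is reached. Take $x$ from Lemma 3, and put $Q=\big(\tau\sum_vz(\partial v)^2\big)^{1/2}$. By Cauchy–Schwarz and $x\le z$, any $\tau$ loads of $x$ sum to at most $Q$. Lemma 2 gives $\mathbb EQ\le4\delta/m$.

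By Lemmas 1 and 2, the value lost by exceeding the budget satisfies
$$\mathbb E\big[x(E)\mathbf 1_{N>k}\big]\le\sqrt{\mathbb E\,z(E)^2\cdot\Pr[N>k]}\le\frac\xi m.$$
In cases (a) and (b), inequality (1) and $1/m\le3\rho$ now give
$$\mathbb E\,g_\tau(\sigma)\ge(1-4\xi)\rho-\frac\xi m-\frac{4\delta}m\ge(1-7\xi-12\delta)\rho\ge(1-\varepsilon)\rho.$$

In case (c), each edge in the support of $x$ is induced with probability at least $1/2$ over the final coin. Discarding the other edges raises no load. Hence
$$\mathbb E\,g_\tau(\sigma)\ge\tfrac12(1-7\xi)\rho-12\delta\rho\ge\tfrac12(1-\varepsilon)\rho.\qquad\blacksquare$$

## 5 Conclusion

On acyclic networks with $t\gg\tau$, robustness has an exact asymptotic price. It jumps at $\tau=k^{1/2},k^{2/3},k^{3/4},\dots$, and repeated trials of a non-robust solver attain it. The algorithmic guarantees also hold against any mixture of $\tau$ vertex and edge removals, because deleting an edge does no more harm than deleting one of its ends.

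We have not determined the price at the jumps, or its exact constant for bounded $t/\tau$. Our lower bounds concern $C_t$ and do not show computational hardness against $R_\tau$. The constants $D$ and $D'$ are large, and we report no experiments.

## Appendices: Omitted Proofs

### Proof of Lemma 1

Given $(i,j)$, the size $|U_a|$ is a sum of independent indicators with mean $n_{ij}\le p_jk+2B^jw_{ij}$. Using $\sum_jw_{ij}\le1$ and (2),
$$\mathbb EN=\sum_{j=1}^m\frac\gamma{mp_j}\operatorname{avg}_in_{ij}\le\gamma k+\frac{2B^{m+1}}{m\delta}=\gamma k+\frac{2B\tau}{\delta^2}\le(1-2\xi)k.$$
By (6) and $k\ge\delta^{-3}$, we have $n_{ij}+1\le\delta k+2\delta^2k+1\le2\delta k$. Thus
$$\mathbb E\big[|U_a|^2\mid i,j\big]\le n_{ij}(n_{ij}+1)\le2\delta k\,n_{ij}.$$
The rounds are independent, so $\operatorname{Var}N\le2\delta k^2$. Chebyshev's inequality gives $\Pr[N>k]\le2\delta/(2\xi)^2=\xi^2/2$. $\blacksquare$

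### Proof of Lemma 2

Let $\lambda=\delta^2/(m\tau)$, so that $p_jB^{1-j}=\lambda$ for every $j$. Fix $F\subseteq E$ and condition on the pair $(i,j)$ of round $a$. Grouping edges by $o(e)$ gives
$$z^a(F)=\sum_uc_u\mathbf 1[u\in U_a],\qquad 0\le c_u\le\frac{p_j\ell_{ij}(u)}{\pi_{ij}(u)}.$$
The mean is $\mu_F=p_j\,y_i(F\cap W_{ij})$. Terms with $\pi_{ij}(u)=1$ are constant. Every other term has $c_u\le p_jB^{-j}\le\lambda$. Therefore
$$\mathbb E\big[z^a(F)^2\mid i,j\big]\le(\mu_F+\lambda)\mu_F.$$

For $F=E$, (6) gives $\mu_F+\lambda\le2\delta/m$, and (7) gives $\mathbb E\,z(E)\le1/m$. By independence of the rounds, $\operatorname{Var}z(E)\le2\delta/m^2$. This proves the first bound.

For $F=\partial v$, (4) gives $\mu_F\le\lambda$, so $\operatorname{Var}z(\partial v)\le2\lambda\,\mathbb E\,z(\partial v)$. By (7), (3) and (2),
$$\mathbb E\,z(\partial v)\le\frac3{m(t+1)}\le3\lambda.$$
Hence $\mathbb E\,z(\partial v)^2\le5\lambda\,\mathbb E\,z(\partial v)$. The expected loads sum to at most $2/m$, which gives the second bound. $\blacksquare$

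### Proof of Lemma 3

Start with $x^0=0$. Before round $a$, choose for each $i$ a vector $r_i$ with $0\le r_i\le y_i^+$ and $x^{a-1}+r_i\in P$. For the trial $i$ that is drawn, set $x^a=x^{a-1}+\hat r_i$.

Since $\hat r_i\le r_i$, we have $x^a\in P$. Since $\hat r_i\le z^a$, the final vector $x=x^M$ satisfies $x\le z$. Put $u_a=\mathbb E\,x^a(E)$.

*Submodular utilities.* Choose $r_i$ by (F3), applied to $x^{a-1}$ and $y_i^+$. By (6) and (7),
$$u_a\ge u_{a-1}+\frac\gamma{mM}(1-\rho-u_{a-1}).$$
Solving this recursion and using concavity,
$$u_M\ge(1-\rho)(1-e^{-\gamma/m})\ge\gamma(1-\rho)\beta=\gamma\rho.$$

*Additive utilities.* Ignore edges of value zero and choose
$$r_i(e)=y_i^+(e)\Big(1-\frac{x^{a-1}(e)}{h(e)}\Big).$$
This is feasible because $y_i(e)\le h(e)$.

If $e\in W_i$, then by (5) one of its ends has $y_i$-load above $B^{-m}$. By (3), Markov's inequality and (2), this happens in at most a fraction $6B^m/(t+1)\le6m\delta$ of the trials. So (7) gives
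$$\mathbb E\,x^{a-1}(e)\le\mathbb E\,z(e)\le6\delta\,h(e).$$
Thus $\mathbb E\operatorname{avg}_ir_i(E)\ge(1-6\delta)(1-\rho)$ in every round, and
$$u_M\ge\frac\gamma m(1-6\delta)(1-\rho)=\gamma(1-6\delta)\rho.$$

*The order.* In case (a), every edge among sampled vertices is induced.

In case (b), modify $r_i$ by setting it to zero on all edges touching $U_1\cup\dots\cup U_{a-1}$. Each edge used in round $a$ then joins vertices that first appear in that round, so it is induced. By (3) and Lemma 1, the modification lowers $\mathbb E\operatorname{avg}_ir_i(E)$ by at most
$$\frac{3k}{t+1}\le3\delta\le6\delta(1-\rho).$$
Insert this loss into the two calculations above. In all cases, $u_M\ge\gamma(1-12\delta)\rho\ge(1-4\xi)\rho$. $\blacksquare$

### Proof of Theorem 2

The hypotheses give $\tau^{1+1/m}=o(k)$. For each fixed $\varepsilon$, Theorem 1 therefore applies for large $k$. Taking $\mathcal A$ to be an exact solver proves the upper bounds.

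For the lower bounds, apply the next lemma with $\Lambda=\lfloor k^{1/m}\rfloor$. Then $\eta\le4k^{1-1/m}/\tau\to0$.

**Lemma 4.** *Let $m\ge1$ and $\Lambda\ge2$ be integers with $\Lambda^m\le k$. Suppose $\tau\le k$ and $\eta:=2k/(\tau\Lambda)\le1/4$. Put $\beta=1-e^{-1/m}$. Then for every $t$,*
$$\Gamma^{\rm add}(k,\tau,t)\ge(m+1)\frac{1-2\eta}{1+2\eta},\qquad \Gamma(k,\tau,t)\ge\frac{(1+\beta)(1-2\eta)}{\beta+3\eta}.$$

**Proof.** *The network.* Take $t+1$ disjoint blocks. Each has $k$ leaves and hub layers $X_0,\dots,X_{m-1}$ with $|X_j|=\Lambda^j$. For $j<m$, the edges of *class $j$* run from every vertex of $X_j$ to every leaf of the block. Class $m$ is a transitive tournament on the leaves. The network is acyclic.

For an edge set $A$, let $\varphi_{cj}$ be the fraction of the class-$j$ edges of block $c$ that lie in $A$. Define
$$h_1(A)=\sum_c\sum_{j=0}^m\varphi_{cj},\qquad h_2(A)=\frac1m\sum_{j=0}^{m-1}\Big(1-\prod_c(1-\varphi_{cj})\Big)+\beta\sum_c\varphi_{cm}.$$
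The function $h_1$ is additive. Draw one class-$j$ edge uniformly and independently from each block. The $j$-th bracket in $h_2$ is the probability that $A$ contains one of them. So $h_2$ is a weighted coverage function, hence monotone and submodular.

*The clairvoyant value.* After any $t$ removals, some block is intact. It has at most $2\Lambda^{m-1}\le2k/\Lambda\le\eta k$ hubs. Select all of them and fill the budget with its leaves. At most $\eta k$ leaves are missed, so every class is present in a fraction of at least $1-2\eta$. Thus $C_t\ge(m+1)(1-2\eta)$ for $h_1$, and $C_t\ge(1+\beta)(1-2\eta)$ for $h_2$.

*The attack.* Consider a sequence with $u_ck$ vertices in block $c$, where $\sum_cu_c\le1$. In block $c$, delete every layer with $\Lambda^j\le\tau u_c/2$. This removes at most $\tau u_c$ vertices, hence at most $\tau$ in total.

Let $j(c)$ be the index of the first layer not deleted, or $m$ if all are deleted. The surviving induced edges satisfy $\varphi_{cj}=0$ for $j<j(c)$. They also satisfy
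$$\varphi_{cm}\le u_c^2,\qquad \varphi_{cj}\le u_c\min\{1,\ u_ck/\Lambda^j\}\quad(0\le j\le m).$$
If $j(c)<m$, then $u_ck<\eta\Lambda^{j(c)+1}$. Consequently
$$u_c\le\eta,\qquad\sum_{j>j(c)}\varphi_{cj}\le2\eta u_c.$$
Both utilities have slope at most $1$ in each $\varphi_{cj}$. So discarding all classes $j>j(c)$ costs at most $2\eta$ in total. Each block then contributes to a single class, with $\varphi_{c,j(c)}\le u_c$.

For $h_1$, this gives $R_\tau\le1+2\eta$.

For $h_2$, let $s_j=\sum_{c:\,j(c)=j}u_c$. Use $0\le e^{-u}-(1-u)\le u^2$. For $j<m$, it gives
$$1-\prod_{c:\,j(c)=j}(1-u_c)\le1-e^{-s_j}+\eta s_j.$$
By Jensen's inequality and $\sum_{j<m}s_j\le1-s_m$, the surviving value is at most $\Phi(s_m)+3\eta$, where
$$\Phi(s)=1-e^{-(1-s)/m}+\beta s^2.$$
On $[0,1]$ we have $\Phi''\ge2\beta-1/m^2\ge0$ and $\Phi(0)=\Phi(1)=\beta$. Hence $\Phi\le\beta$, and $R_\tau\le\beta+3\eta$. $\blacksquare$

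### Proof of Theorem 3

Let $D_0$ be the constant of Theorem 1 for $\varepsilon=1/2$, and take $D'=9D_0^2$.

**Lower bound.** Take $t+1$ disjoint out-stars, each with $k-1$ edges of weight $1$. Then $C_t\ge k-1$. Any sequence induces at most $k-1$ edges. Deleting the centres of the $\tau$ stars with the most induced edges leaves at most a $1/\kappa$ fraction of them. So $\Gamma^{\rm add}\ge\kappa$. This part holds for every $k\ge2$.

Next take $\Lambda=\lceil8k/\tau\rceil\le(k/\tau)^2$ and $m=\lfloor\log k/\log\Lambda\rfloor$, so that $m+1\ge L/2$. If $m\ge1$, Lemma 4 gives $\Gamma^{\rm add}\ge(m+1)/3\ge L/6$. If $m=0$, then $L\le2$ and the stars suffice.

**Upper bound.** Assume $h(E)>0$, and put
$$q=D_0\tau,\qquad s=\min\{\tau,\ t+1-\tau\}.$$
Then $\tau/s\le\kappa$ and $k\ge16q\tau/s\ge16q$.

*Step 1: the value outside a small set.* Run Algorithm 1 with budget $k_0=\lfloor k/2\rfloor$, with $q$ in place of $t$, with $m=\lceil2L\rceil$ and with $\varepsilon=1/2$. Since $\tau^{1/m}\le k^{1/(2L)}=\sqrt{k/\tau}$, we have
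$$D_0\tau^{1+1/m}\le D_0\sqrt{k\tau}\le k/3\le k_0,$$
so Theorem 1 applies.

Let $\sigma'$ be the output. Let $K$ be the set banned in the trial of least value $T$, so $|K|\le q$. By (8), $T\le2\Gamma_m\,\mathbb E\,g_\tau(\sigma')$.

Any $k$ vertices split into six parts such that any two parts together have at most $k_0$ vertices. Every edge lies within one of the $15$ pairs of parts. By subadditivity,
$$\mathrm{opt}(V\setminus K,k)\le15\,T/\alpha=O(L/\alpha)\,\mathbb E\,g_\tau(\sigma').\tag{9}$$

*Step 2: the edges between $K$ and the rest.* We maintain a set $J\subseteq V\setminus K$ and a vector $x\in P$ supported on edges between $K$ and $J$. Initially $J=\emptyset$ and $x=0$.

Run through the scales $\lambda=2h(E),\,h(E),\,h(E)/2,\dots$. The last scale is the first one with $20q\lambda/s<h_{\min}$. At scale $\lambda$, put
$$\mu=2\lambda/s,\qquad \nu=8\mu q/k.$$
Then $\nu\le\mu$ and $\tau\nu\le\lambda$. For each $v\notin K\cup J$ in turn, do the following.

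- List the edges joining $v$ to vertices of $K$ whose current load is below $\mu$.
- Raise $x$ on these edges one at a time. Raise each as far as $P$ allows, but stop when the total increase reaches $\nu$.
- If the total reaches $\nu$, add $v$ to $J$. Otherwise undo these increases.

Halve $x$ on passing to the next scale. Each maximal increase is one submodular minimization, which takes polynomially many operations (Schrijver 2000).

Between attempts, each vertex of $J$ has load exactly $\nu$, and each vertex of $K$ has load at most $2\mu$. Hence $\nu|J|=x(E)\le2\mu q$, which gives $|J|\le k/4$.

Let $S=K\cup J$ at the end. Let $g=g_\tau(S)$, attained by a removal set $Z$. We claim that
$$C_t\le(1+40q/s)\,g+\mathrm{opt}(V\setminus K,k).\tag{10}$$

If $g>0$, then $g\ge h_{\min}$, and we choose a scale $\lambda\in(g,2g]$. If $g=0$, we choose the last scale. Let $x$ be the vector at the end of the chosen scale, and let $H$ be the set of vertices of $K$ with load at least $\mu$.

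Each edge in the support of $x$ has exactly one end in $K$. So
$$\lambda>g\ge\mu|H\setminus Z|-\tau\nu\ge\mu|H\setminus Z|-\lambda.$$
It follows that $|H\setminus Z|<s$, and hence $|Z\cup H|\le t$. Some sequence of length at most $k$ therefore avoids $Z\cup H$ and has value at least $C_t$. Its edges are of three kinds:

- edges inside $S\setminus Z$, of total value at most $g$;
- edges avoiding $K$, of total value at most $\mathrm{opt}(V\setminus K,k)$;
- a set $F$ of edges between $K\setminus H$ and at most $k$ vertices outside $S$.

Each vertex $v\notin S$ was rejected at the chosen scale. Let $x'\le x$ be the vector before that attempt, and let $r$ be the attempted increase. Then $r(E)<\nu$.

Every edge between $v$ and $K\setminus H$ was listed, and was raised until it lay in a tight set. By (F2), all these edges lie in one set $A_v$ that is tight for $x'+r$. Thus $h(A_v)-x(A_v)\le r(A_v)<\nu$. Apply subadditivity of $h-x$ to the at most $k$ relevant sets $A_v$. This gives
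$$h(F)\le x(E)+k\nu\le10\mu q=20q\lambda/s.$$
If $g>0$, this is at most $40qg/s$. If $g=0$, it is below $h_{\min}$, so $h(F)=0$. This proves (10).

*Step 3: the output.* Let $\sigma$ list the vertices of $\sigma'$ and $S$ in topological order. Its length is at most $k/2+q+k/4\le k$. Its robust value is at least both $g_\tau(\sigma')$ and $g$. Since $q/s\le D_0\kappa$, inequalities (9) and (10) give
$$C_t\le O(\kappa+L/\alpha)\,\mathbb E\,g_\tau(\sigma).$$
Taking $\alpha=1$ bounds the price. $\blacksquare$

### Remarks on the Model

**Set functions have no staircase.** Suppose every edge is a loop, $C_t=1$ and $\tau=o(\min\{k,t\})$. Fix $\varepsilon>0$ and put $\lambda=\varepsilon/\tau$. Take a maximal set $K$ with $x=\lambda\mathbf 1_K\in P$.

If $|K|\ge1/\lambda$, then by (1) any $\lceil1/\lambda\rceil$ vertices of $K$ have robust value at least $1-\varepsilon$. Otherwise apply (F3) to $x$ and the marginal vector of a best sequence avoiding $K$. The vector $x+r$ has total at least $1$ and at most $k+1/\lambda$ nonzero entries. By maximality of $K$, every entry is at most $\lambda$. Keeping the $k$ largest entries gives robust value at least $1-\varepsilon-o(1)$.

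**Theorem 3 needs acyclicity.** Take $\tau$ disjoint directed triangles with unit weights. In each triangle a sequence induces at most two edges, and one deletion removes both. So $R_\tau=0$. After fewer than $2\tau$ removals some triangle still has an edge, so $C_t>0$ for every $t<2\tau$ and $k\ge2$.
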